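# Integrability and Propriety of Local Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function $f\ge0$ of class $C^2$ on $\mathbb R^d$ defines an entropy $\Phi(p)=\int p\,f(\nabla\ln p)\,dx$ and, by formal differentiation, a local scoring rule. The choice $f(y)=|y|^2$ gives the Hyvärinen rule. Propriety is normally secured by decay conditions on the densities. We determine the kernels $f$ for which no such condition is needed. The rule is proper wherever its expected scores are finite if and only if
$$\int_1^\infty \ln\Big(1+\max_{|y|\le t}f(y)\Big)\frac{dt}{t^2}<\infty .$$
Equivalently, some compactly supported Lipschitz density has finite entropy. For these kernels, existence and uniqueness of a proper scoring rule with entropy $\Phi$ reduce to the integrability of one explicit function. For all other kernels, misreporting can earn an arbitrarily large finite expected score. If such a kernel is isotropic and uniformly convex, a forecaster can even secure any constant score above $f(0)$, whatever the outcome.

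## 1 Introduction

Local scoring rules assess a density forecast through its derivatives at the observed outcome. Their propriety rests on an integration by parts, so it is stated for classes of densities on which the boundary terms vanish. This paper asks when finiteness of the expected scores already forces those terms to vanish.

### 1.1 Definitions

We use the framework of Hendrickson and Buehler (1971), in the notation of Ovcharov (2015). Let $\mathcal U$ be the set of all positive $C^2$ probability densities on $\mathbb R^d$, and write $p\cdot v=\int pv\,dx$. A *prediction set* is a convex set $\mathcal P\subset\mathcal U$, and $\mathcal P^+$ is the cone of its positive multiples. The space $\mathcal L(\mathcal P)$ consists of the functions that are $p$-integrable for every $p\in\mathcal P$.

A *scoring rule* on $\mathcal P$ is a map $T:\mathcal P\to\mathcal L(\mathcal P)$. It is *proper* if $p\cdot T(q)\le p\cdot T(p)$ for all $p,q\in\mathcal P$, and its *entropy* is then $p\mapsto p\cdot T(p)$. Rules and entropies extend to $\mathcal P^+$ with homogeneity zero and one, respectively.

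A *kernel* is a convex function $f\in C^2(\mathbb R^d)$ with $f\geq0$. For a positive $C^2$ function $q$, put $y_q=\nabla\ln q$ and $\xi_q=\nabla f(y_q)$. The kernel generates
$$\Phi(q)=\int q\,f(y_q)\,dx,\qquad S(q)=f(y_q)-\frac1q\operatorname{div}(q\,\xi_q).\tag{1.1}$$
We also allow a logarithmic component:
$$S_c(q)=S(q)+c\ln\frac q{q\cdot1},\qquad c\ge0.\tag{1.2}$$

**Definition 1.1.** The rule $S_c$ is *unconditionally proper* if $p\cdot S_c(q)\le p\cdot S_c(p)$ for all $p,q\in\mathcal U$ such that $S_c(p)$ and $S_c(q)$ are $p$-integrable.

Such a rule is proper on every prediction set on which it is a scoring rule at all.

### 1.2 Motivation and Scope of the Paper

Ovcharov (2015, Theorem 3.2) shows that a function $q^*\in\mathcal L(\mathcal P)$ is the only $\mathcal P$-integrable subgradient of $\Phi$ at a quasi-interior point $q$, provided that it represents the right directional derivative $\Phi'_+(\cdot,q)$ on all of $\mathcal P^+$. For the Hyvärinen entropy he verifies both the integrability and the representation by imposing growth and decay bounds on $\mathcal P$. Integrability cannot be avoided, since it is part of the definition of a scoring rule. For which kernels is it the only thing that needs checking?

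Earlier work gives sufficient conditions on the densities. Hyvärinen (2005) assumes that $p\nabla\ln q$ vanishes at infinity. Parry, Dawid and Lauritzen (2012) derive the local rules of all orders on the line and treat their boundary terms separately. Ehm and Gneiting (2012), on the line, and Ehm (2011), on $\mathbb R^d$, prove propriety of (1.2) for kernels of polynomial growth. Their densities decay rapidly and have polynomially bounded logarithmic derivatives. For weighted quadratic kernels, Shetty, Mahajan and Seelamantula (2026) assume on unbounded domains that the flux $p\,\xi_q$ is integrable. We know of no earlier characterisation of the kernels for which such hypotheses can be dropped.

To see what can go wrong, let a forecaster on the line look for a density whose score is a constant $\lambda>1$. For $f(y)=y^2$, the function $y=y_q$ must solve $y'=-(\lambda+y^2)/2$. This gives $q=\cos^2(\sqrt\lambda\,x/2)$ up to translation and scaling, and the attempt ends when $q$ reaches zero. For $f(y)=\cosh y$, the equation is
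$$y'=1-y\tanh y-\lambda\operatorname{sech}y .$$
Its solutions exist for all $x$ and give positive densities. Since $\lambda$ is arbitrary, this rule cannot be unconditionally proper.

With $F(t)=\max_{|y|\le t}f(y)$, we prove that the dividing line is
$$\int_1^\infty\frac{\ln(1+F(t))}{t^2}\,dt<\infty.\tag{1.3}$$
The result holds in every dimension. It assumes no isotropy, strict convexity or regularity of growth.

Several of the ideas come from elliptic equations. For quadratic and power kernels, boundary terms can be removed by cut-off arguments going back to Gaffney (1954) and Yau (1976). These absorb the error terms by Hölder's inequality, which is not available for a general kernel. Brezis (1984) showed that a nonlinearity can make conditions at infinity unnecessary, and Vázquez (1984) gave an integral criterion for solutions to be able to reach zero. Testing with bounded functions of the unknown is a device of the $L^1$ theory of Boccardo and Gallouët (1989). An integral of the form (1.3) also governs the Fourier decay of compactly supported functions (Ingham, 1934). Our proofs do not rely on these results.

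Section 2 collects the basic identities, Section 3 states the results, and Section 4 applies them to three families of entropies. Section 5 concludes. The proofs are in Appendix A, and Appendix B contains two supplementary facts.

## 2 Notation and Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $B_R$ for the ball of radius $R$ about the origin, and $f^*$ for the convex conjugate of $f$. We set
$$\rho(x)=(1+|x|^2)^{1/2},\qquad \chi_R(x)=\min\{1,(2-|x|/R)^+\}.$$

Let $H(y)=\langle\nabla f(y),y\rangle-f(y)$ and $H_q=H(y_q)$, so that $S(q)=-H_q-\operatorname{div}\xi_q$. The Bregman divergence of $f$ is
$$b(z,y)=f(z)+H(y)-\langle\nabla f(y),z\rangle\ge0.\tag{2.1}$$
Taking $z$ of length $t$ in the direction of $\nabla f(y)$ gives
$$t\,|\nabla f(y)|\le H(y)+F(t),\qquad t\ge0.\tag{2.2}$$

For a compactly supported Lipschitz function $r$, integration by parts yields
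$$\int r\,S(q)=\int\big(\langle\xi_q,\nabla r\rangle-rH_q\big).\tag{2.3}$$
For $r=\psi p$, with $\psi$ Lipschitz and compactly supported, this reads
$$\int\psi p\,S(q)=\int\psi p\,\big(f(y_p)-b(y_p,y_q)\big)+\int p\,\langle\xi_q,\nabla\psi\rangle.\tag{2.4}$$
If $r\ge0$, we put $\Phi(r)=\int_{\{r>0\}}rf(\nabla r/r)$. Then (2.1) and (2.3) give
$$r\cdot S(q)\le\Phi(r).\tag{2.5}$$

Adding an affine function to $f$ changes $S$ by a constant and $\xi_q$ by a constant vector. It does not affect $b$, condition (1.3), or the finiteness of $\Phi(r)$ in (2.5). We use this freedom to normalise $f$.

Following Ovcharov (2015), let $\mathcal O(q)$ be the space of directions $\varphi$ such that $q+t\varphi\in\mathcal P^+$ for small $|t|$. We call $\mathcal P$ *locally open* if $C_c^\infty(\mathbb R^d)\subset\mathcal O(q)$ for every $q\in\mathcal P$. In that case $\mathcal O(q)$ has trivial annihilator in $\mathcal L(\mathcal P)$, that is, every point is quasi-interior.

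Any prediction set can be made locally open by adjoining all densities in $\mathcal U$ that agree with an element of $\mathcal P^+$ outside a compact set. If $S$ is a scoring rule on the original set, it is one on the enlarged set.

## 3 Main Results

Our main theorem answers the question of Section 1.2.

**Theorem 3.1.** *Let $f$ be a kernel on $\mathbb R^d$ and let $c\ge0$. The following are equivalent:*

*(i) $S_c$ is unconditionally proper;*

*(ii) condition (1.3) holds;*

*(iii) $\Phi(r)<\infty$ for some compactly supported Lipschitz density $r$.*

The next two results sharpen the two directions of the equivalence between (i) and (ii).

**Theorem 3.2.** *Assume (1.3). If $p,q\in\mathcal U$ and $S_c(p)$, $S_c(q)$ are $p$-integrable, then*
$$p\cdot S_c(p)-p\cdot S_c(q)=\int p\,\Big(b(y_p,y_q)+c\ln\frac pq\Big)dx.\tag{3.1}$$
*If $S(p)$ is $p$-integrable, then $p\cdot S(p)=\Phi(p)$.*

Finiteness of the right-hand sides is part of the conclusion. If $c>0$ or $f$ is strictly convex, the right-hand side of (3.1) vanishes only for $q=p$, so propriety is strict.

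**Proposition 3.3.** *Suppose that (1.3) fails, and let $p$ be the density proportional to $e^{-2\rho}$. Then $S_c(p)$ is $p$-integrable. Moreover, there are log-concave $q_n\in\mathcal U$ such that each $S_c(q_n)$ is $p$-integrable and $p\cdot S_c(q_n)\to\infty$.*

Under (1.3), existence and uniqueness take a simple form.

**Theorem 3.4.** *Assume (1.3), and let $\mathcal P$ be locally open. Then $\Phi$ is the entropy of a proper scoring rule on $\mathcal P$ if and only if $S(q)\in\mathcal L(\mathcal P)$ for every $q\in\mathcal P$. In that case $S$ is the only such rule.*

Uniqueness follows by Ovcharov's argument. The new point is that his hypothesis on the directional derivative holds automatically; see Proposition B.1.

Proposition 3.3 concerns pairs of densities. For isotropic, uniformly convex kernels, the failure also occurs within a prediction set, so (1.3) is necessary in Theorem 3.4 for these kernels.

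**Theorem 3.5.** *Let $f(y)=g(|y|)$ be a kernel with $\inf g''>0$, and suppose that (1.3) fails. For every $\lambda>f(0)$ there is a log-concave $q\in\mathcal U$ with*
$$S(q)(x)=\lambda\qquad\text{for all }x\in\mathbb R^d.$$
*This density belongs to a locally open prediction set $\mathcal P$ on which $\Phi$ is finite and $S$ is a scoring rule. The rule $S$ is not proper on $\mathcal P$, and $\Phi$ has no $\mathcal P$-integrable subgradient at $q$.*

## 4 Applications

### 4.1 Entropies of Polynomial Growth

Every kernel of polynomial growth satisfies (1.3). Examples are the Hyvärinen kernel, the powers $|y|^m$ with $m\ge2$, and the kernel $\ln\cosh|y|$ considered by Ehm (2011). Thus Theorem 3.2 covers all convex kernels independent of $x$ in Ehm (2011) and Ehm and Gneiting (2012). Their tail conditions on the densities can be replaced by finiteness of the two expected scores being compared.

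When $c>0$, only the sum $S_c$ must be integrable. Its two components need not be integrable separately.

### 4.2 Entropies of Exponential Growth

The kernel $f(y)=\cosh|y|$ is analytic and uniformly convex, but it violates (1.3). By Theorem 3.5, a forecaster can guarantee any score greater than one.

For kernels satisfying (1.3), no forecast guarantees more than $f(0)$; see Proposition B.2. Isotropic, uniformly convex kernels therefore obey a dichotomy: either no score above $f(0)$ can be guaranteed, or every such score can.

### 4.3 Entropies near the Threshold

Let $f(y)=\exp(|y|/\ln^\alpha|y|)$ for large $|y|$, where $\alpha\ge0$. The rule is unconditionally proper exactly when $\alpha>1$, regardless of $d$ and $c$.

Fast growth in one direction is enough for failure. For instance, the rule generated by $|y|^2+\varepsilon e^{y_1}$ is not unconditionally proper for any $\varepsilon>0$.

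## 5 Conclusion

Whether integrability implies propriety depends only on the growth of the kernel. By Theorem 3.1(iii), this question about positive densities is decided by the compactly supported densities, on the boundary of the positive cone.

The proof of Theorem 3.2 applies unchanged to $C^2$ kernels $f(x,y)$ that are convex in $y$ and satisfy $a|y|\le f(x,y)\le F(|y|)$. Here $a>0$, and $F$ is any continuous nondecreasing function obeying (1.3).

For kernels that violate (1.3) but are not covered by Theorem 3.5, we have not shown that an improper pair can be placed in a prediction set on which all expected scores are finite. We have also not treated kernels involving higher derivatives, where the truncations used below are unavailable.

## Appendix A. Proofs

Assume first that (1.3) holds. The function $F_1(t)=1+t+F(t)$ is continuous and strictly increasing, and it also satisfies (1.3). Put $\epsilon=1/(2d)$. For $s>0$, define $Y(s)\ge1$ by
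$$F_1(Y(s))=F_1(1)\max\{s^\epsilon,s^{-\epsilon}\},$$
and set
$$G(s)=sF_1(Y(s))=F_1(1)\max\{s^{1+\epsilon},s^{1-\epsilon}\},\qquad h(s)=\int_0^s\frac{d\sigma}{\sigma Y(\sigma)} .$$
The function $G$ is increasing. Substituting $t=Y(\sigma)$ on $(0,1)$ and on $(1,\infty)$ gives
$$\ell:=h(\infty)=\frac2\epsilon\int_1^\infty\frac{d\ln F_1(t)}t=\frac2\epsilon\int_1^\infty\ln\frac{F_1(t)}{F_1(1)}\,\frac{dt}{t^2}<\infty.$$
This is where (1.3) enters. Since $1/h'(s)=sY(s)\le G(s)$, the inverse $h^{-1}$ is Lipschitz on compact subsets of $[0,\ell)$.

**Lemma A.1.** *Assume (1.3) and $f(y)\ge a|y|$ for some $a>0$. If $p,q\in\mathcal U$ and $S_c(p)$, $S_c(q)$ are $p$-integrable, then*
$$\int_{B_R}p\,|\xi_q|\le C\sqrt R,\qquad R\ge1,$$
*with $C$ independent of $R$.*

*Proof.* All constants below are independent of $R$. We abbreviate $Y=Y(p(x))$. By (2.2),
$$p|\xi_q|\le\frac{pH_q}Y+G(p),\tag{A.1}$$
and the same holds with $\xi_p,H_p$ in place of $\xi_q,H_q$.

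The function $V=p|S_c(p)|+p|S_c(q)|+cq$ is integrable. Since $p|\ln p|\le CG(p)$ and $p\ln q\le q+p\ln p$, we have
$$pS(p)\le V+CG(p),\qquad -pS(q)\le V+CG(p).\tag{A.2}$$

Let $\eta=(|x|-R)^+$ and $\phi=(h(p)-\eta)^+$. The function $\phi$ is Lipschitz and bounded by $\ell$. It is positive on $B_R$ and vanishes outside $B_{R+\ell}$. Almost everywhere, its gradient equals $y_p/Y-\nabla\eta$ on $\{\phi>0\}$ and zero elsewhere. From $\langle\xi_p,y_p\rangle=f(y_p)+H_p$ and (A.1) we obtain
$$p\langle\xi_p,\nabla\phi\rangle\ge\frac{pf(y_p)}Y+(1-|\nabla\eta|)\,p|\xi_p|-G(p)\quad\text{a.e. on }\{\phi>0\}.\tag{A.3}$$

*Step 1: a bound for $G(p)$.* Apply (2.4) with $q=p$ and $\psi=\phi^2$. By (A.2) and (A.3),
$$\int p\Big(\phi^2+\frac{2\phi}Y\Big)f(y_p)\le C+C\int\phi\,G(p).$$
Since $a|y_p|\le f(y_p)$, the finite quantity $N=\int|\nabla(p\phi^2)|$ satisfies
$$N\le\int p\Big(\phi^2+\frac{2\phi}Y\Big)|y_p|+2\ell\le C+C\int\phi\,G(p).$$
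Hölder's inequality gives $\int_{B_{R+\ell}}p^{1-\epsilon}\le|B_{R+\ell}|^\epsilon\le C\sqrt R$. The Hölder and Sobolev inequalities give
$$\int\phi\,p^{1+\epsilon}=\int(p\phi^2)^{1/2}\,p^{(d+1)/(2d)}\le\|p\phi^2\|_{d/(d-1)}^{1/2}\le C\sqrt N,$$
where the norm is the supremum norm if $d=1$. Hence $N\le C\sqrt R+C\sqrt N$, and so $N\le C\sqrt R$. On $B_R\cap\{p\ge1\}$ we have $\phi\ge h(1)>0$. It follows that
$$\int_{B_R}G(p)\le C\sqrt R.\tag{A.4}$$

*Step 2: the flux and entropy of $p$.* Apply (2.4) with $q=p$ and $\psi=\phi$. Since $\nabla\eta=0$ on $B_R$, (A.2)–(A.4) give
$$\int_{B_R}p|\xi_p|\le C+C\int_{B_{R+\ell}}G(p)\le C\sqrt R.$$
A second application, with $\psi=(1-\eta)^+$, gives
$$\int_{B_R}pf(y_p)\le C+C\int_{B_{R+1}}G(p)+\int_{B_{R+1}}p|\xi_p|\le C\sqrt R.\tag{A.5}$$

*Step 3: the flux of $q$.* Put
$$\tilde p=p\,e^{-h(p)},\qquad r=h^{-1}\big(\min\{h(\tilde p),(\ell-\eta)^+\}\big).$$
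Then $r$ is Lipschitz, vanishes outside $B_{R+\ell}$, and satisfies $0\le r\le\tilde p\le p$. On $B_R$ we have $r=\tilde p\ge e^{-\ell}p$. We bound $I=rH_q-\langle\xi_q,\nabla r\rangle$ from below, almost everywhere.

On $\{r=\tilde p\}$ we have $\nabla r=r(1-1/Y)y_p$. By (2.1) and (A.1),
$$I\ge\frac{rH_q}Y-rf(y_p)\ge r|\xi_q|-G(p)-pf(y_p).$$
On $\{0<r<\tilde p\}$ we have $h(r)=\ell-\eta$, so $|\nabla r|\le rY(r)$. By (2.2),
$$I\ge-rF(Y(r))\ge-G(r)\ge-G(p).$$
On $\{r=0\}$ we have $I=0$.

By (2.3) and (A.2), $\int I=-\int rS(q)\le C+C\int_{B_{R+\ell}}G(p)$. Therefore
$$e^{-\ell}\int_{B_R}p|\xi_q|\le C+C\int_{B_{R+\ell}}\big(G(p)+pf(y_p)\big).$$
The claim follows from (A.4) and (A.5). ∎

**Proof of Theorem 3.2.** Suppose first that $f$ minus some affine function is at least $a|y|$, with $a>0$. Subtracting that function changes $\xi_p$ and $\xi_q$ by a constant vector, so the conclusion of Lemma A.1 holds for $f$.

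Take $\psi=\chi_R$ in (2.4). The last term is $O(R^{-1/2})$, both for $q$ and for $p$ in place of $q$. Subtracting the two identities gives
$$\int\chi_R\,p\,\big(S_c(p)-S_c(q)\big)=\int\chi_R\,p\Big(b(y_p,y_q)+c\ln\frac pq\Big)+O(R^{-1/2}).$$
Dominated convergence applies on the left. Monotone convergence applies on the right, because $b\geq0$ and $p\ln(p/q)\ge p-q$. This proves (3.1). Taking $c=0$ and $q=p$ in (2.4) gives $p\cdot S(p)=\Phi(p)$ in the same way.

By rescaling, both identities hold for all $p,q\in\mathcal U^+$ satisfying the integrability hypotheses, provided $S_c(q)$ is read as $S(q)+c\ln q$.

Now let $f$ be any kernel satisfying (1.3). The convex set $D=\{f^*<\infty\}$ contains the origin. Let $E$ be its linear span. As $f=f^{**}$, the value $f(y)$ depends only on the orthogonal projection of $y$ onto $E$. If $E=\{0\}$, then $f$ is constant and the assertions are immediate.

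Otherwise, $f^*$ is bounded on some closed ball in $E$, with centre $\xi_0$ and radius $a>0$. Hence
$$f(y)\ge\langle\xi_0,y\rangle+a|y|-C,\qquad y\in E.$$
The first case therefore applies to the kernel $f|_E$. The expressions $S(q)$, $f(y_p)$ and $b(y_p,y_q)$ involve only derivatives along $E$. By Fubini's theorem, $p$, $q$, $pS_c(p)$ and $pS_c(q)$ are integrable on almost every translate of $E$. The rescaled identities hold on these translates, and integration over $E^\perp$ completes the proof. ∎

The converse rests on a function of one variable whose score is almost constant on a half-space.

**Lemma A.2.** *Suppose that $f(0)=0$ and that (1.3) fails. After an orthogonal change of coordinates, the functions $g(t)=f(-te_1)$ and $\gamma(t)=tg'(t)-g(t)$ satisfy*
$$\int_1^\infty\frac{g''(t)}{1+\gamma(t)}\,dt=\infty.\tag{A.6}$$
*For each $\lambda\ge\max\{1,c\}$ there are a convex $W\in C^2(\mathbb R)$ vanishing on $(-\infty,0]$ and a function $\omega\ge0$ with $\int_0^\infty\omega\le2$, such that $v(x)=e^{-W(x_1)}$ satisfies*
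$$S(v)-cW=\lambda-\omega(x_1)\ \text{ for }x_1>0,\qquad H_v\le2\lambda e^{W}\ \text{ on }\mathbb R^d.\tag{A.7}$$

*Proof.* By convexity, $F(t)$ is at most the largest of the $2d$ values $f(\pm\sqrt d\,te_i)$. We may therefore choose coordinates in which $\int_1^\infty t^{-2}\ln(1+g(t))\,dt=\infty$.

We have $\gamma(0)=0$, $\gamma'=tg''\ge0$ and $(g/t)'=\gamma/t^2$. Thus $g(t)\le t(g(1)+\gamma(t))$ for $t\ge1$. Consequently
$$\int_1^\infty\frac{g''}{1+\gamma}\,dt=\int_1^\infty\frac{d\ln(1+\gamma)}t=\int_1^\infty\ln\frac{1+\gamma(t)}{1+\gamma(1)}\,\frac{dt}{t^2}=\infty.$$

Let $\delta(t)=t^{-1/2}e^{-t}$, so that $\int_0^\infty\delta<2$ and $\int_0^\infty t\delta<1$. With $K=\lambda+\gamma(t)+cW$, define $W$ and $s$ as functions of $t\geq0$ by
$$\frac{dW}{dt}=\frac{t(g''+\delta)}K,\qquad\frac{ds}{dt}=\frac{g''+\delta}K,\qquad W(0)=s(0)=0.$$
Since $K\geq\lambda$, we have $0\le W\le(\gamma+1)/\lambda$. The solution therefore exists for all $t$, and $K\le(\lambda+1)(1+\gamma)$. By (A.6), $s$ is an increasing bijection of $[0,\infty)$.

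Regard $t$ and $W$ as functions of $s$, extended by zero to $s\le0$. Then $W'=t$. For $s>0$ we have $t'=K/(g''(t)+\delta(t))>0$, and this tends to zero as $s\downarrow0$. Hence $W$ is convex and $C^2$.

For $s=x_1>0$ we have $y_v=-te_1$ and $H_v=\gamma(t)$, so
$$S(v)=-\gamma(t)+g''(t)t'=\lambda+cW-\delta(t)t'.$$
Thus $\omega=\delta(t)t'$ has the required properties. Finally,
$$(K+c)'=t\big(g''(t)t'+c\big)\le W'(K+c),$$
which gives $H_v\le K+c\le2\lambda e^W$. For $x_1\le0$ we have $H_v=0$. ∎

**Proof of Proposition 3.3.** The first two derivatives of $\ln p$ are bounded. Hence $S(p)$ is bounded and $S_c(p)$ is $p$-integrable.

Subtract from $f$ its tangent at the origin, and take $W=W(x_1)$ from Lemma A.2. Constants below are independent of $\lambda$. Fix a smooth convex function $\theta$ with $\theta(u)=u^+$ for $|u|\ge1$. Put
$$k=\rho-\ln\lambda,\qquad u=W-k,\qquad w=k+\theta(u).$$
The function $(\alpha,\beta)\mapsto\beta+\theta(\alpha-\beta)$ is convex and nondecreasing in both arguments, so $w$ is convex. Since $w\ge k$, we have $Z=\int e^{-w}\le C\lambda$. Thus $q=e^{-w}/Z$ is a log-concave element of $\mathcal U$, and
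$$S_c(q)=S(q)-cw-c\ln Z.$$

*The region $\{u>1\}$.* Here $w=W$. By (A.7), $S(q)-cw$ equals $\lambda-\omega(x_1)$ where $x_1>0$, and it vanishes elsewhere. The marginal density of $x_1$ under $p$ is bounded, so this function is $p$-integrable on the region. The region contains $\{\rho<\ln\lambda-1\}$. For large $\lambda$ we obtain
$$\int_{\{u>1\}}p\,(S(q)-cw)\ge\frac\lambda4-C.\tag{A.8}$$

*A bound on $\{u\le2\}$.* Here (A.7) gives $H_v\le Ce^\rho$. Let $y_0=-\nabla\rho$, so that $|y_0|\le1$. By (2.1) and (2.2),
$$b(y_0,y_v)\le2H_v+2F(1)\le Ce^\rho.$$
The vector $y_q=(1-\theta'(u))y_0+\theta'(u)y_v$ lies on the segment from $y_0$ to $y_v$. The function $b(y_0,\cdot)$ is nondecreasing along rays from $y_0$, since
$$\frac d{d\sigma}\,b(y_0,y_0+\sigma z)=\sigma\langle D^2f(y_0+\sigma z)z,z\rangle.$$
Hence $b(y_0,y_q)\le Ce^\rho$.

The inequalities $b(y_0+e,y_q)\ge0$ for unit vectors $e$ give $|\xi_q|\le b(y_0,y_q)+F(2)$. Also $0\le H_q\le b(y_0,y_q)+|\xi_q|$. Therefore
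$$|\xi_q|+H_q\le Ce^\rho\quad\text{on }\{u\le2\}.\tag{A.9}$$

*The region $\{u\le1\}$.* Since $f$ and $w$ are convex,
$$-\operatorname{div}\xi_q=\operatorname{tr}\big(D^2f(y_q)D^2w\big)\ge0$$
on all of $\mathbb R^d$. On $\{u\le1\}$ we have $k\le w\le k+1$, so (A.9) gives
$$S(q)-cw\ge-Ce^\rho\quad\text{on }\{u\le1\}.\tag{A.10}$$

It remains to show that $p\operatorname{div}\xi_q$ is integrable on this region. Let $\zeta=\min\{1,(2-u)^+\}$. By (A.9), for $R\ge1$,
$$-\int p\,\zeta\chi_R\operatorname{div}\xi_q=\int\langle\xi_q,\nabla(p\,\zeta\chi_R)\rangle\le C\int_{\{u\le2\}}e^{-\rho}(1+W').$$
On $\{u\le2\}$ we have $W\le\rho+2$. Writing $x=(x_1,x')$, we get
$$e^{-\rho}W'\le Ce^{-|x'|/2}\,e^{-W/2}W'$$
there, and the right-hand side is integrable over $\mathbb R^d$. Letting $R\to\infty$ proves the required integrability.

Thus $S_c(q)$ is $p$-integrable. By (A.8) and (A.10),
$$p\cdot S_c(q)\ge\frac\lambda4-c\ln\lambda-C,$$
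which tends to infinity with $\lambda$. ∎

**Proof of Theorem 3.1.** Theorem 3.2 and Proposition 3.3 show that (i) and (ii) are equivalent.

If (ii) holds, let $r=h^{-1}((\ell/2-|x|)^+)$. This function is Lipschitz and compactly supported. Where it is positive, $|\nabla r|\le rY(r)$, so $rf(\nabla r/r)\le G(r)$ is bounded. Normalising $r$ gives (iii).

Suppose that (ii) fails, and let $r$ be a compactly supported Lipschitz density. Subtract from $f$ its tangent at the origin, and translate $r$ so that its support lies in $\{x_1>0\}$. By (2.5) and Lemma A.2 with $c=0$,
$$\Phi(r)\ge r\cdot S(v)=\lambda-\int r\,\omega(x_1)\,dx\ge\lambda-C,$$
where $C$ depends only on $r$. Since $\lambda$ is arbitrarily large, $\Phi(r)=\infty$. ∎

**Proof of Theorem 3.4.** If $S(q)\in\mathcal L(\mathcal P)$ for all $q\in\mathcal P$, then $S$ is proper with entropy $\Phi$ by Theorem 3.2.

Conversely, suppose that $\Phi$ is finite on $\mathcal P$ and that $q^*\in\mathcal L(\mathcal P)$ is a subgradient at $q$. This means that $p\cdot q^*\le\Phi(p)$ on $\mathcal P^+$, with equality at $q$. For $\varphi\in C_c^\infty$ and small $|t|$,
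$$\Phi(q+t\varphi)-\Phi(q)\ge t\,\varphi\cdot q^*.$$
The left-hand side is differentiable at $t=0$. By (2.3), its derivative is
$$\int\big(\langle\xi_q,\nabla\varphi\rangle-\varphi H_q\big)=\varphi\cdot S(q).$$
Hence $\varphi\cdot q^*=\varphi\cdot S(q)$. Since $q^*$ is locally integrable, $q^*=S(q)$ almost everywhere. This argument does not use (1.3).

The values of a proper scoring rule with entropy $\Phi$ are such subgradients, so any such rule equals $S$. ∎

**Proof of Theorem 3.5.** We may assume $g(0)=0$, so that $\lambda>0$. Put $\kappa=\inf g''$. The conjugate $g^*$ is $C^2$ and increasing on $[0,\infty)$, and
$$g^*(g'(t))=\gamma(t)\ge\kappa t^2/2.$$
By (A.6), $\int_0^\infty dz/(\lambda+g^*(z))=\infty$. Hence the solution of $\bar z'=\lambda+g^*(\bar z)$, $\bar z(0)=0$, exists on $[0,\infty)$.

*The density with constant score.* Consider the equation
$$z(s)=s\int_0^1\sigma^{d-1}K(\sigma s)\,d\sigma,\qquad K=\lambda+g^*(z).$$
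Its Picard iterates, starting from zero, form an increasing sequence of nondecreasing functions bounded by $\bar z$. Their limit $z$ is a nondecreasing solution. The equation shows that $z\in C^1[0,\infty)$ and that
$$z(0)=0,\qquad z(s)\ge\frac{\lambda s}d,\qquad z'+\frac{d-1}s\,z=K.$$

Put $t=(g^*)'(z)$, $W(s)=\int_0^st$ and $q_0(x)=e^{-W(|x|)}$. The function $t$ is $C^1$, vanishes at zero and increases to infinity. Thus $W(s)/s\to\infty$, and $q_0$ is a log-concave element of $\mathcal U^+$. Let $q$ be its normalisation. We have $\xi_q=-z\,x/|x|$, so
$$S(q)=-g^*(z)+z'+\frac{d-1}s\,z=\lambda.$$
Since $\langle\xi_q,\nabla\chi_R\rangle\ge0$, identity (2.4) with $p=q$ gives $\Phi(q)\le\lambda$.

*Bounds on its derivatives.* We have $K'=tz'\le W'K$. Hence $\kappa t^2/2\le K\le\lambda e^W$, and so $te^{-W}\le Ce^{-W/2}$. It follows that $q$ and $|\nabla q|$ decay faster than any exponential. For $s\ge1$,
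$$|D^2q|\le Ce^{-W}(t+t^2+t'),\qquad s^{d-1}e^{-W}t^2\le Ce^{-W/4}W'.$$
The second bound is integrable in $s$. Writing $e^{-W}t'=(te^{-W})'+e^{-W}t^2$ and integrating by parts shows that $s^{d-1}e^{-W}t'$ is integrable too. Therefore $D^2q\in L^1(\mathbb R^d)$.

*The prediction set.* Choose $\nu>0$ with $g(\nu)<\lambda$, and let $p$ be the density proportional to $e^{-\nu\rho}$. Both $S(p)$ and $\xi_p$ are bounded, so (2.4) gives
$$p\cdot S(p)=\Phi(p)\le g(\nu)<\lambda=p\cdot S(q).\tag{A.11}$$
Let $\mathcal P$ consist of all $m\in\mathcal U$ that agree outside a compact set with $\alpha p+\beta q$ for some $\alpha,\beta\ge0$. This is a locally open prediction set, and each of its elements is bounded by a multiple of $p$.

If $\alpha=0$, then $S(m)$ is bounded and $\Phi(m)$ is finite. If $\alpha>0$, then $m$ is comparable to $p$ and $y_m$ is bounded. In that case $\Phi(m)$ is again finite, and
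$$|S(m)|\le C\big(1+|D^2m|/m\big),$$
which is $p$-integrable. Thus $S$ is a scoring rule on $\mathcal P$. By (A.11), it is not proper.

By the proof of Theorem 3.4, a $\mathcal P$-integrable subgradient of $\Phi$ at $q$ would equal $S(q)$. This is excluded by (A.11). ∎

## Appendix B. Some Additional Facts

The first fact connects Theorem 3.2 with the right directional derivative
$$\Phi'_+(p,q)=\lim_{t\downarrow0}\frac{\Phi(q+tp)-\Phi(q)}t.$$

**Proposition B.1.** *If (1.3) holds and $S$ is a scoring rule on $\mathcal P$, then $\Phi'_+(p,q)=p\cdot S(q)$ for all $p,q\in\mathcal P^+$.*

*Proof.* By Theorem 3.2, $\Phi$ is finite on $\mathcal P^+$. The function $(\alpha,z)\mapsto\alpha f(z/\alpha)$ is sublinear. Hence the integrand of the difference quotient is at most $pf(y_p)$, and it decreases to $p(f(y_p)-b(y_p,y_q))$ as $t\downarrow0$. Monotone convergence gives
$$\Phi'_+(p,q)=\Phi(p)-\int p\,b(y_p,y_q).$$
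By Theorem 3.2, this equals $p\cdot S(q)$. ∎

The second fact completes the dichotomy of Section 4.2.

**Proposition B.2.** *If (1.3) holds, then $\inf_xS(q)(x)\le f(0)$ for every positive $C^2$ function $q$.*

*Proof.* Take $r$ from Theorem 3.1(iii), and put $r_R(x)=R^{-d}r(x/R)$ for $R\ge1$. By (2.5) and convexity of $f$,
$$\inf S(q)\le r_R\cdot S(q)\le\Phi(r_R)\le f(0)+\Phi(r)/R.$$
Let $R\to\infty$. ∎

## References

Boccardo, L. and Gallouët, T. (1989). Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.* 87, 149–169.

Brezis, H. (1984). Semilinear equations in $\mathbb R^N$ without condition at infinity. *Appl. Math. Optim.* 12, 271–282.

Ehm, W. (2011). Unbiased risk estimation and scoring rules. arXiv:1105.2165.

Ehm, W. and Gneiting, T. (2012). Local proper scoring rules of order two. *Ann. Statist.* 40, 609–637.

Gaffney, M. P. (1954). A special Stokes's theorem for complete Riemannian manifolds. *Ann. of Math.* 60, 140–145.

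Hendrickson, A. D. and Buehler, R. J. (1971). Proper scores for probability forecasters. *Ann. Math. Statist.* 42, 1916–1921.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6, 695–709.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9, 29–32.

Ovcharov, E. Y. (2015). Existence and uniqueness of proper scoring rules. arXiv:1502.01269.

Parry, M., Dawid, A. P. and Lauritzen, S. (2012). Proper local scoring rules. *Ann. Statist.* 40, 561–592.

Shetty, N., Mahajan, S. and Seelamantula, C. S. (2026). Generalised score matching on convex domains. arXiv:2609.11521.

Vázquez, J. L. (1984). A strong maximum principle for some quasilinear elliptic equations. *Appl. Math. Optim.* 12, 191–202.

Yau, S.-T. (1976). Some function-theoretic properties of complete Riemannian manifold and their applications to geometry. *Indiana Univ. Math. J.* 25, 659–670.
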